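\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Real}{\mathsf{Attack}}
\newcommand{\Ideal}{\mathsf{IdealAttack}}

\title{Zero-Sum Fingerprinting and the\\ Hardness of Preventing False Discovery}
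\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Steinke and Ullman: if one-way functions exist, then an efficient algorithm holding $n$ samples from an unknown distribution cannot accurately answer $O(n^2)$ adaptively chosen statistical queries. We prove the theorem in its full form, which allows additive error $0.99$ and allows any fraction $\beta<1/2$ of the answers to be arbitrary. Our attack makes $O(n^2/(\frac12-\beta)^3)$ queries, where the original makes $O(n^2/(\frac12-\beta)^4)$.

Earlier proofs give each potential sample point a score, bound the expected growth of the scores by a ``fingerprinting lemma,'' and then show that the growth is concentrated. We remove both steps by using \emph{zero-sum} scores, taken from the theory of the Shapley value. In every execution, these scores add up to a fixed multiple of the number of right answers minus the number of wrong ones. The remainder of the analysis uses one binomial identity and one variance bound.
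\end{abstract}

\section{Introduction}

A dataset is rarely analyzed only once, and the choice of each analysis usually depends on the results of the earlier ones. This feedback can lead to false discovery, a conclusion that holds for the sample but not for the population. Dwork et al.~\cite{DFH15} and Hardt and Ullman~\cite{HU14} studied the problem in the following model. An \emph{oracle} holds $n$ independent samples from an unknown distribution $\cD$ on $\bits^d$. An analyst submits bounded functions $q$ one at a time, and the oracle must estimate the mean of each under $\cD$ before seeing the next.

Efficient oracles can handle $\tilde\Omega(n^2)$ such queries~\cite{DFH15}. Hardt and Ullman showed that $\tilde O(n^3)$ queries are too many, and Steinke and Ullman~\cite{SU15} determined the correct exponent.

\begin{theorem}[Informal, \cite{SU15}]\label{thm:inf1}
If one-way functions exist, then $O(n^2)$ adaptive queries suffice to defeat every efficient oracle that holds $n$ samples.
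\end{theorem}

When the dimension is large, the running time of the oracle is irrelevant.

\begin{theorem}[Informal, \cite{SU15}]\label{thm:inf2}
For some $d=O(n^2)$, $O(n^2)$ adaptive queries suffice to defeat every oracle that holds $n$ samples from $\bits^d$.
\end{theorem}

Most of the work in~\cite{SU15} goes into the analysis of an \emph{interactive fingerprinting code}. We replace that code by a strategy that is much easier to analyze. Our contributions are as follows.
\begin{enumerate}
\item We prove both theorems at full strength, with a better dependence on the fraction $\beta$ of answers that may be inaccurate. The proof uses no Fourier analysis, fingerprinting lemma or moment generating function. Its only outside ingredients are the inequalities of Markov and Kolmogorov and, for Theorem~\ref{thm:inf1}, a pseudorandom generator.
\item We observe that, for suitable scores, the two halves of a fingerprinting argument are two axioms of the Shapley value. Soundness is the null-player axiom. Completeness, previously the difficult half, is the efficiency axiom and involves no probability.
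\end{enumerate}

\subsection{Techniques}

Following~\cite{HU14,SU15}, we let $\cD$ be uniform on $N=O(n)$ ``users'' and let each query assign a bit to each user. Encryption ensures that the oracle learns only the bits of the users in its sample. We round each answer to a bit. Our aim is to make the oracle give the wrong bit, nearly half the time, on queries in which almost all users agree.

We treat each round as a bet. The $2n$ users with the highest scores sit out. Among the other $m=N-2n$, a random set of $k$ users receives $+1$ and the rest receive $-1$, where $k$ is chosen with some probability $\pi_k$. After the oracle answers,
\begin{center}
\emph{the users who agree with the answer share a prize of $1/\pi_k$,\\
and the users who disagree share a fine of $1/\pi_k$.}
\end{center}
The total score changes only when one side is empty, that is, when $k\in\{0,m\}$. It then rises if the answer is right and falls by the same amount if the answer is wrong. We let nearly all rounds be of this kind. An oracle that beats random guessing by a constant margin over $\ell$ rounds therefore produces a total score of $\Omega(\ell)$.

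For a user outside the sample, however, the bet is fair whatever the oracle does, so that user's score typically stays below $O(\sqrt\ell)$. The sample and the few lucky outsiders together number at most $2n$. Hence any user whose score passes $O(\sqrt\ell)$ sits out and gains nothing more. The total is then $O(N\sqrt\ell)$, and comparing the two bounds gives $\ell=O(N^2)$.

\subsection{Applications to Data Privacy}

Steinke and Ullman also use their code as a black box in lower bounds for privacy. Their existence theorem for codes \cite[Theorem~2.2]{SU15} allows any number of users and has exponentially small failure probability. Theorems~\ref{thm:inf1} and~\ref{thm:inf2} need neither feature. Since the code is useful in its own right, Appendix~\ref{app:code} derives that theorem from our scores too, again with a shorter length. We do not revisit the privacy reductions.

\subsection{Additional Related Work}

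Fingerprinting codes are due to Boneh and Shaw~\cite{BS98}, and interactive tracing to Fiat and Tassa~\cite{FT01}. We keep several ideas from this literature. Additive scores and the weights $1/\sqrt{p(1-p)}$ come from Tardos~\cite{Tar03}. Disconnecting users whose score is high comes from Laarhoven et al.~\cite{LDR13}. Adding constant columns to tolerate errors comes from Bun, Ullman and Vadhan~\cite{BUV14}. Section~\ref{sec:hard} is the reduction of~\cite{HU14,SU15}, implemented with a pseudorandom generator as in~\cite{NSS18}, and is not new.

The correlation bound of~\cite{Tar03,SU15} was later distilled into the fingerprinting lemma~\cite{DSS15,BSU17}. The simplest earlier treatment of the adaptive attack that we know is that of Nissim et al.~\cite{NSS18}. They freeze the scores of accused users, apply the fingerprinting lemma in each round, and then pass from expectation to high probability. They obtain a sharper dependence on the additive error, but for oracles that have small error on every query and are also accurate on the sample. Lyu and Talwar~\cite{LT25} obtain further lower bounds from a fingerprinting lemma for exponential families. All of these arguments bound the expected score of the \emph{sample} from below. Ours computes the score of the \emph{whole population} exactly.

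Our scores are an importance-sampling estimator of the Shapley value~\cite{Sha53}. Estimators that update every player from one random coalition are well known in machine learning~\cite{CL21,FMK23,KBMH24}. In particular, Li and Yu~\cite{LY24} arrive at coalition sizes with probability proportional to $1/\sqrt{k(m-k)}$ by essentially the calculation in Lemma~\ref{lem:bet}(c). That lemma should thus be regarded as known, although we prove it in full. In traitor tracing, \v{S}kori\'c~\cite{Sko14} has used scores that depend on the symbol counts of all users. What we believe to be new is the use of a zero-sum identity to make completeness deterministic, and the resulting proof of the hardness theorem.

\subsection{Organization}

Section~\ref{sec:fp} contains the whole combinatorial argument. Section~\ref{sec:hard} deduces the two hardness theorems from it. Neither section depends on the appendix.

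\section{Zero-Sum Fingerprinting}\label{sec:fp}

\subsection{Definition and Existence}

We use the following game between a tracer $\cF$ and a pirate $\cP$, both randomized and stateful. It is the game of~\cite{SU15} without accusations.

\begin{framed}
\noindent $\cP$ secretly chooses a set $S\subseteq[N]$ of at most $n$ users. For $j=1,\dots,\ell$:

$\cF$ chooses a column $c^j\in\pmo^N$.

$\cP$ sees only $(c^j_i)_{i\in S}$ and sends an answer $a^j\in\pmo$ to $\cF$.
\end{framed}

\noindent Round $j$ is an \emph{error} if $c^j_i=a^j$ for at most $2n$ users $i\in[N]$.

\begin{theorem}\label{thm:game}
Let $n\ge1$, $N\ge4n$, $0<\eps\le\frac12$ and $0<\eta<1$. Let
\[
L=\left\lceil\frac{8}{\eta\eps}\right\rceil
\qquad\text{and}\qquad
\ell\ge\frac{34LN^3}{\eta\eps^2n}.
\]
Against the tracer of Figure~\ref{fig:tracer}, every pirate makes more than $(\frac12-\eps)\ell$ errors with probability at least $1-\eta$.
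\end{theorem}

For $N=O(n)$ and constant $\eta$, we can take $\ell=O(n^2/\eps^3)$.

\subsection{The Construction}\label{sec:constr}

Given integers $m\ge2$ and $L\ge16$, put
\[
\pi_k=\frac{1}{L\lceil\sqrt{k(m-k)}\,\rceil}\qquad(0<k<m).
\]
Since $\frac1{k(m-k)}=\frac1m(\frac1k+\frac1{m-k})$ and $\sum_{k=1}^{m-1}1/\sqrt k\le2\sqrt m$, we have
\begin{equation}\label{eq:mixed}
\sum_{0<k<m}\pi_k\le\frac1{L\sqrt m}\sum_{0<k<m}\left(\frac1{\sqrt k}+\frac1{\sqrt{m-k}}\right)\le\frac4L .
\end{equation}
Split the remaining probability equally between $0$ and $m$, so that $\frac38\le\pi_0=\pi_m<\frac12$.

Let $\mu$ be the distribution on $\pmo^m$ that draws $k$ from $\pi$ and returns a uniformly random vector with exactly $k$ entries equal to $+1$. Such a vector $z$ is \emph{constant} if $k\in\{0,m\}$ and \emph{mixed} otherwise. Define
\[
\phi_i(z)=
\begin{cases}
\dfrac{1}{k\,\pi_k}&\text{if }z_i=+1,\\[2.5ex]
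\dfrac{-1}{(m-k)\,\pi_k}&\text{if }z_i=-1.
\end{cases}
\]

\begin{figure}[ht]
\begin{framed}
\noindent Let $m=N-2n$. Each user $i\in[N]$ starts with score $s_i=0$. For $j=1,\dots,\ell$:
\begin{enumerate}
\item Call the $m$ users with the lowest scores \emph{active}, breaking ties by index.
\item Draw a fresh $z^j\sim\mu$, with coordinates labeled by the active users.
\item Let $c^j_i=z^j_i$ for active $i$ and $c^j_i=+1$ for all other $i$. Issue $c^j$ and receive $a^j$.
\item For each active $i$, add $a^j\phi_i(z^j)$ to $s_i$.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{The tracer $\cF$.}\label{fig:tracer}
\end{figure}

The analysis uses three properties of $\phi$.

\begin{lemma}\label{lem:bet}
Let $z\sim\mu$.
\begin{enumerate}
\item[(a)] \emph{(Zero sum.)} The sum $\sum_i\phi_i(z)$ is $0$ if $z$ is mixed, and is $b/\pi_0$ if $z=(b,\dots,b)$.
\item[(b)] \emph{(Fairness.)} If $f:\pmo^m\to\mathbb R$ does not depend on coordinate $i$, then $\E[f(z)\phi_i(z)]=0$.
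\item[(c)] \emph{(Small stakes.)} For every $i$, we have $|\phi_i(z)|\le2L\sqrt m$ and $\E[\phi_i(z)^2]\le17L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The entries equal to $+1$, if there are any, contribute $1/\pi_k$ in total. The entries equal to $-1$, if there are any, contribute $-1/\pi_k$.

(b) Pair the vectors that differ only in coordinate $i$. The function $f$ is constant on each pair. If the members $z^+$ and $z^-$ of a pair have $k$ and $k-1$ entries equal to $+1$, then
\[
\mu(z^+)\phi_i(z^+)+\mu(z^-)\phi_i(z^-)=\frac1{k\binom mk}-\frac1{(m-k+1)\binom m{k-1}}=0.
\]

(c) For constant $z$ we have $|\phi_i(z)|=1/(m\pi_0)\le2$. For mixed $z$,
\begin{equation}\label{eq:square}
\frac1m\sum_i\phi_i(z)^2=\frac1{m\pi_k^2}\left(\frac1k+\frac1{m-k}\right)=\frac1{\pi_k^2\,k(m-k)}\le4L^2 .
\end{equation}
This gives the first bound. By symmetry $\E[\phi_i(z)^2]$ is the same for all $i$, so by \eqref{eq:mixed} and \eqref{eq:square} it is at most $\frac4L\cdot4L^2+4\le17L$.
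\end{proof}

We now prove Theorem~\ref{thm:game}. By fixing the coins of $\cP$, we may assume that $\cP$ is deterministic and that $S$ is fixed. Put $\tau=\eps\ell/N$, and call a user \emph{high} if its score exceeds $\tau$ at any time.

\subsection{Proof of Soundness}

We use Kolmogorov's maximal inequality: if $0=M_0,M_1,\dots,M_\ell$ is a martingale whose increments have second moment at most $v$, then $\Pr[\max_jM_j>\tau]\le\ell v/\tau^2$.

\begin{prop}[Soundness]\label{prop:sound}
With probability at least $1-\eta/2$, at most $2n$ users are high.
\end{prop}

\begin{proof}
Let $i\notin S$, and condition on the first $j-1$ rounds. This fixes the active set of round $j$ and makes $a^j$ a function of the coordinates of $z^j$ that belong to $S$. If $i$ is not active, then $s_i$ does not change. If $i$ is active, then by Lemma~\ref{lem:bet}(b,c) the change in $s_i$ has mean $0$ and second moment at most $17L$. Thus $s_i$ is a martingale, and
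\[
\Pr[i\text{ is high}]\le\frac{17L\ell}{\tau^2}=\frac{17LN^2}{\eps^2\ell}\le\frac{\eta n}{2N}.
\]
By Markov's inequality, the probability that more than $n$ users outside $S$ are high is at most $\eta/2$. Finally, $|S|\le n$.
\end{proof}

\subsection{Proof of Completeness}

\begin{prop}[Completeness]\label{prop:complete}
In every execution in which at most $2n$ users are high and at most $\eps\ell$ of the vectors $z^j$ are mixed, there are more than $(\frac12-\eps)\ell$ errors.
\end{prop}

\begin{proof}
A user who begins a round with score above $\tau$ is not active. Otherwise the $2n$ inactive users would also be above $\tau$, and $2n+1$ users would be high. So a score changes only while it is at most $\tau$. By Lemma~\ref{lem:bet}(c), no score ever exceeds $\tau+2L\sqrt m$, which is at most $2\tau$ because $\tau\ge34LN$.

Among the rounds in which $z^j$ is constant, let $R$ count those in which $a^j$ equals the common entry of $z^j$, and let $W$ count the others. By Lemma~\ref{lem:bet}(a), the final scores satisfy
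\[
\frac{R-W}{\pi_0}=\sum_{i\in[N]}s_i\le2\tau N=2\eps\ell .
\]
As $\pi_0<\frac12$, we get $R-W<\eps\ell$. Since also $R+W\ge(1-\eps)\ell$, it follows that $W>(\frac12-\eps)\ell$. In each of these $W$ rounds only the $2n$ inactive users can hold the bit $a^j$, so the round is an error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
By \eqref{eq:mixed}, the expected number of mixed vectors is at most $4\ell/L\le\eta\eps\ell/2$. So this number exceeds $\eps\ell$ with probability at most $\eta/2$. Now apply Propositions~\ref{prop:sound} and~\ref{prop:complete}.
\end{proof}

\section{Hardness of False Discovery}\label{sec:hard}

\subsection{The Statistical Query Model}

We use the model of~\cite{SU15}. An analyst chooses a distribution $\cD$ on $\bits^d$, and a stateful oracle $\cO$ receives $n$ independent samples from it. In round $j=1,\dots,\ell$, the analyst, having seen the earlier answers, sends a circuit computing a function $q^j:\bits^d\to[-1,1]$. The oracle returns an estimate $v^j\in[-1,1]$ of $q^j(\cD)=\E_{x\sim\cD}[q^j(x)]$. The oracle is \emph{efficient} if its running time is polynomial in $n$, $d$ and the size of the circuit.

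\begin{definition}[Accuracy]
The oracle is \emph{$(\alpha,\beta,\gamma)$-accurate for $\ell$ queries} if, for every analyst, with probability at least $1-\gamma$ there are at least $(1-\beta)\ell$ rounds $j$ in which $|v^j-q^j(\cD)|\le\alpha$.
\end{definition}

\subsection{Pseudorandom Generators}

Let $\lambda\ge d/2$, $\ell$ and $N$ be polynomially bounded, efficiently computable functions of $d$. If one-way functions exist, then there is a map $G:\bits^\lambda\to\pmo^\ell$, computable in time $\mathrm{poly}(d)$, with the following property. For independent uniform keys $\sk_1,\dots,\sk_N$, every $\mathrm{poly}(d)$-time algorithm distinguishes $(G(\sk_1),\dots,G(\sk_N))$ from $N$ independent uniform strings with advantage at most $\negl(d)=d^{-\omega(1)}$. This is the theorem of H{\aa}stad, Impagliazzo, Levin and Luby~\cite{HILL99} in its standard many-sample form; see \cite[Chapter~3]{Gol01}.

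\subsection{The Attack}

Fix constants $\alpha,\gamma\in[0,1)$ and $\beta\in[0,\frac12)$. We use the tracer $\cF$ of Theorem~\ref{thm:game} with
\[
\eps=\frac12-\beta,\qquad
\eta=\frac{1-\gamma}2,\qquad
N=\left\lceil\frac5{1-\alpha}\right\rceil n,\qquad
\ell=\left\lceil\frac{34L(N/n)^3}{\eta\eps^2}\right\rceil n^2 .
\]
It runs in time polynomial in $n$.\footnote{All probabilities and scores are rationals of polynomial bit length. Fair coins simulate the random choices up to statistical distance $2^{-d}$, which we absorb into $\negl(d)$. Increasing $\beta$ slightly if necessary, we also take $\beta$ to be rational.} The analyst is given in Figure~\ref{fig:attack}. Its queries take only the values $\pm1$.

\begin{figure}[ht]
\begin{framed}
\noindent\textbf{The distribution.} Let $\lambda=d-\lceil\log_2N\rceil$. For each $i\in[N]$, draw a uniform key $\sk_i\in\bits^\lambda$ and define the pad $r_i=G(\sk_i)$. Let $\cD$ be uniform on the $N$ points $(i,\sk_i)\in\bits^d$.

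\medskip
\noindent\textbf{The queries.} For $j=1,\dots,\ell$:
\begin{enumerate}
\item Obtain $c^j$ from $\cF$, and let $e^j_i=c^j_i\cdot r_{i,j}$ for all $i\in[N]$.
\item Ask the query $q^j(i,\sk)=e^j_i\cdot G(\sk)_j$, as a circuit built from $j$ and $e^j$ alone. (Its value is $1$ if the first field does not encode an element of $[N]$.)
\item Receive $v^j$. Give $\cF$ the answer $a^j=+1$ if $v^j\ge0$, and $a^j=-1$ otherwise.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{The experiment $\Real$.}\label{fig:attack}
\end{figure}

\subsection{Analysis of the Attack}

\begin{theorem}[Theorem~\ref{thm:inf1}]\label{thm:main}
Suppose that one-way functions exist. For all $\alpha,\gamma\in[0,1)$ and $\beta\in[0,\frac12)$ there is a function
\[
\ell=O\!\left(\frac{n^2}{(\frac12-\beta)^3}\right),
\]
with implied constant depending only on $\alpha$ and $\gamma$, such that the following holds. For every efficient oracle $\cO$, every polynomial $n=n(d)$ and all sufficiently large $d$, the oracle $\cO$ is not $(\alpha,\beta,\gamma)$-accurate for $\ell$ queries given $n$ samples in $\bits^d$.
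\end{theorem}

The case $\alpha=0.99$, $\gamma=\frac12$ gives \cite[Theorem~3.2]{SU15}.

Let $S$ be the set of indices $i$ that occur in the oracle's sample. It has size at most $n$ and is independent of the keys. Let $Z$ be the event that at most $\beta\ell$ of the rounds $(c^j,a^j)$ are errors in the sense of Section~\ref{sec:fp}.

\begin{claim}\label{clm:acc}
If $\cO$ is $(\alpha,\beta,\gamma)$-accurate for $\ell$ queries, then $\Pr_{\Real}[Z]\ge1-\gamma$.
\end{claim}

\begin{proof}
We have $q^j(i,\sk_i)=c^j_i$, so $q^j(\cD)=\frac1N\sum_ic^j_i$. If round $j$ is an error, then $a^jq^j(\cD)\le-1+4n/N<-\alpha$, while $a^jv^j\ge0$. Hence $|v^j-q^j(\cD)|>\alpha$ in every such round.
\end{proof}

Let $\Ideal$ be the same experiment, except that the pads $r_i$ for $i\notin S$ are independent uniform strings.

\begin{claim}\label{clm:ideal}
For every oracle, $\Pr_{\Ideal}[Z]\le\eta$.
\end{claim}

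\begin{proof}
For $i\notin S$, the uniform bit $r_{i,j}$ is used only to form $e^j_i$. So the bits $(e^j_i)_{i\notin S}$ are uniform and independent of $c^j$, the sample and all earlier rounds. Consider the pirate that draws the sample, with its keys, and runs $\cO$ on it. In round $j$ it computes $e^j_i$ from $c^j_i$ for $i\in S$, tosses coins for the other $e^j_i$, submits the resulting query to $\cO$, and rounds the answer. Its game with $\cF$ has the same distribution of columns and answers as $\Ideal$. Apply Theorem~\ref{thm:game}.
\end{proof}

\begin{claim}\label{clm:ind}
If $\cO$ is efficient, then $|\Pr_{\Real}[Z]-\Pr_{\Ideal}[Z]|\le\negl(d)$.
\end{claim}

\begin{proof}
Given strings $w_1,\dots,w_N\in\pmo^\ell$, a distinguisher draws the indices of the sample and keys for those indices. It sets $r_i=G(\sk_i)$ for $i\in S$ and $r_i=w_i$ for $i\notin S$, runs the $\ell$ rounds, and reports whether $Z$ occurred. This takes polynomial time and needs no key outside $S$. It simulates $\Real$ if the $w_i$ are outputs of $G$, and $\Ideal$ if they are uniform.
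\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an efficient and accurate oracle, the three claims give $2\eta=1-\gamma\le\eta+\negl(d)$. This is false for large $d$.
\end{proof}

\subsection{An Information-Theoretic Lower Bound}

\begin{theorem}[Theorem~\ref{thm:inf2}]
For all $\alpha,\gamma\in[0,1)$ and $\beta\in[0,\frac12)$ there is a function $\ell^*=O(n^2/(\frac12-\beta)^3)$, with implied constant depending only on $\alpha$ and $\gamma$, such that for all $n\ge1$ and $d\ge\ell^*$, no oracle is $(\alpha,\beta,\gamma)$-accurate for $\ell^*$ queries given $n$ samples in $\bits^d$.
\end{theorem}

\begin{proof}
Set up the attack with $\beta'=\frac12(\beta+\frac12)$ in place of $\beta$. Let $\ell$ be its length, and put $\ell^*=\ell+\lceil\log_2N\rceil$. Then $\lambda\ge\ell$, so we may let $G$ output the first $\ell$ bits of its key, written as signs. Now $\Real$ and $\Ideal$ have the same distribution of columns and answers. By Claim~\ref{clm:ideal} and the proof of Claim~\ref{clm:acc}, more than $\beta'\ell$ answers are inaccurate with probability at least $1-\eta>\gamma$. Append $\ell^*-\ell$ arbitrary queries. Since $(\beta'-\beta)\ell\ge N$, we have $\beta'\ell\ge\beta\ell^*$, as required.
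\end{proof}

\appendix

\section{Interactive Fingerprinting Codes for Any Number of Users}\label{app:code}

This appendix is not needed for the hardness theorems. It recovers \cite[Theorem~2.2]{SU15} by assigning the users at random to the $m$ coordinates of Lemma~\ref{lem:bet}. Because that theorem asserts exponential tail bounds, here we do use moment generating functions.

In the game of~\cite{SU15}, the pirate secretly chooses $S^1\subseteq[N]$ of size $n$, and the tracer may \emph{accuse} users after each round. In round $j$ the pirate sees only the set $S^j$ of unaccused members of $S^1$ and their bits $c^j_i$. The round is \emph{inconsistent} if $a^j\ne c^j_i$ for all $i\in[N]$. The tracer \emph{fails} if at most $\beta\ell$ rounds are inconsistent, or if it accuses more than $\delta(N-n)$ users outside $S^1$.

\begin{theorem}\label{thm:code}
For $1\le n\le N$, $0\le\beta<\frac12$ and $0<\delta\le1$, there is a tracer with $\ell=O(n^2\log(2/\delta)/(\frac12-\beta)^3)$ rounds that fails, against any pirate, with probability at most
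\[
\min\{\delta(N-n),\,e^{-\delta(N-n)/6}\}+\delta^n .
\]
\end{theorem}

\begin{proof}
Put $\eps=\frac12-\beta$ and
\[
L=\left\lceil\frac8\eps\right\rceil,\qquad m=Ln^2,\qquad t=\frac1{33L^2n},\qquad
\ell=\left\lceil\frac{3n\ln(2/\delta)}{\eps t}\right\rceil,\qquad\tau=\frac{\eps\ell}{2n}.
\]
Take $\mu$ and $\phi$ from Section~\ref{sec:constr}. For $u\in[m]$, let $\psi_u(z)=\phi_u(z)$ if $z$ is mixed and $\psi_u(z)=0$ otherwise. In round $j$ the tracer draws $z^j\sim\mu$ and a uniformly random map $h^j:[N]\to[m]$, and issues $c^j_i=z^j_{h^j(i)}$. It adds $a^j\psi_{h^j(i)}(z^j)$ to the score $s_i$ of each unaccused user $i$, and accuses $i$ if $s_i>\tau$. Scores start at $0$, and we may assume that the pirate is deterministic.

We have $|\psi_u|\le2L\sqrt m\le1/t\le\tau$, so no score exceeds $2\tau$. Lemma~\ref{lem:bet}(a), equation \eqref{eq:square} and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
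\begin{equation}\label{eq:mgf}
\frac1m\sum_{u\in[m]}e^{\pm t\psi_u(z)}\le e^{4L^2t^2}\qquad\text{for every mixed }z.
\end{equation}
We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $M/2$ exceeds $M$ with probability at most $e^{-M/6}$. By \eqref{eq:mixed}, the number $K$ of mixed rounds exceeds $\eps\ell$ with probability at most $e^{-\eps\ell/6}\le(\delta/2)^n$.

\medskip\noindent\emph{Soundness.}
Condition on all $z^j$, with $K\le\eps\ell$, and on all $h^j(i)$ with $i\in S^1$. This determines the answers. The scores of the users outside $S^1$ are now independent, and each is a stopped sum of independent terms of mean zero. By \eqref{eq:mgf} and Doob's maximal inequality, each such user is accused with probability at most
\[
\exp(4L^2t^2\eps\ell-t\tau)\le\exp\!\left(-\frac{t\eps\ell}{3n}\right)\le\frac\delta2 .
\]
By the union bound and the Chernoff bound, more than $\delta(N-n)$ of them are accused with probability at most $\min\{\delta(N-n),e^{-\delta(N-n)/6}\}$.

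\medskip\noindent\emph{Completeness.}
Define
\[
X^j=\sum_{u\in[m]}\phi_u(z^j)-\sum_{i\in S^j}\psi_{h^j(i)}(z^j).
\]
With $R$ and $W$ as in Proposition~\ref{prop:complete}, Lemma~\ref{lem:bet}(a) gives
\begin{equation}\label{eq:account}
\frac{R-W}{\pi_0}=\sum_{i\in S^1}s_i+\sum_ja^jX^j\le\eps\ell+\sum_ja^jX^j .
\end{equation}
To bound the last sum, condition on the first $j-1$ rounds and drop the superscript from $a^j$, $h^j$, $z^j$ and $X^j$. Let $n_u$ be the number of $i\in S^j$ with $h(i)=u$. Then
\[
X=\sum_u(1-n_u)\phi_u(z)+\sum_un_u\bigl(\phi_u(z)-\psi_u(z)\bigr).
\]
Given $h$, Lemma~\ref{lem:bet}(b) shows that $\E[a\phi_u(z)]=0$ whenever $n_u=0$. The definitions and symmetry give $\E|\phi_u(z)|=2$ and $\E|\phi_u(z)-\psi_u(z)|=2/m$. Also, $\sum_u\max\{n_u-1,0\}$ is at most the number of pairs in $S^j$ that collide under $h$, whose mean is at most $\binom n2/m$. Therefore
\[
\E[aX]\le\frac{n(n-1)}m+\frac{2n}m\le\frac2L .
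\]
Given that $z$ is constant, $X$ is uniform on $\{\pm1/\pi_0\}$, so $e^{\pm tX}$ has mean at most $1+9t^2$. Given a mixed $z$, its mean is at most $e^{4nL^2t^2}\le1+8nL^2t^2$ by \eqref{eq:mgf}. With \eqref{eq:mixed}, this yields $\E[e^{\pm tX}]\le1+33nLt^2=1+t/L$. Since $a\in\pmo$,
\[
e^{taX}=e^{tX}+e^{-tX}-e^{-taX}\le e^{tX}+e^{-tX}-1+taX ,
\]
and so $\E[e^{taX}]\le1+4t/L\le e^{t\eps/2}$. Applying this bound round by round, and then Markov's inequality,
\[
\Pr\Bigl[\sum_ja^jX^j\ge\eps\ell\Bigr]\le e^{-t\eps\ell/2}\le(\delta/2)^n .
\]
Outside this event and the event $K>\eps\ell$, we have $R-W<\eps\ell$ by \eqref{eq:account}, and $R+W\ge(1-\eps)\ell$. Thus $W>\beta\ell$, and all of these $W$ rounds are inconsistent. The two excluded events have total probability at most $2(\delta/2)^n\le\delta^n$.
\end{proof}

\begin{remark}
For $N\ge4n$, take $\delta=n/N$ and overwrite the bits of accused users with $+1$. Unless the tracer fails, at most $2n$ users are accused, so every round that was inconsistent before overwriting is an error in the sense of Section~\ref{sec:fp}. Using this tracer in Section~\ref{sec:hard} lowers the oracle's probability of success from an arbitrarily small constant to $2^{-\Omega(n)}+\negl(d)$, with the same asymptotic number of queries.
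\end{remark}

\end{document}
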